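# On the Difficulty of Updating the Two Parameters of a Continuation Method for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuation method of Kanzow and Jiang has a barrier parameter $\mu$ and a regularization parameter $\varepsilon$. We ask how much can be gained by updating them optimally. For linear complementarity problems with a skew-symmetric $n\times n$ matrix, we count the straight steps needed to stay near the perturbed solutions while the parameters go from $\varepsilon\ge1$ to zero. On solvable problems, the rule $\varepsilon=\alpha\mu$ with sufficiently small $\alpha$ needs $2^{O(n)}$ steps in a wide neighbourhood, and on some problems every rule needs $2^{\Omega(n)}$. On other problems polynomially many steps suffice, but only if both parameters are repeatedly increased. Finally, for data given as signed powers of two with binary exponents, it is NP-hard to distinguish problems on which some rule $\varepsilon=\alpha\mu$ needs $O(n^5)$ steps from problems on which every rule needs $2^{\Omega(n)}$.

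**Key words.** Complementarity problems, continuation methods, Tikhonov regularization, updating rules, straight line complexity.

**AMS (MOS) subject classifications.** 90C33, 90C51, 90C60.

**Abbreviated title.** Updating Two Parameters.

## 1 Introduction

Let $F:\Re^n\to\Re^n$ be monotone. The *complementarity problem* asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.$$

It is the variational inequality problem over $\Re^n_+$. For this feasible set, the continuation method of Kanzow and Jiang [9] solves the perturbed systems

$$y=F(x)+\varepsilon x,\qquad x>0,\quad y>0,\qquad x_iy_i=\mu\quad(i=1,\dots,n)\tag{1}$$

along decreasing sequences $\mu_k,\varepsilon_k\to0$. The solutions of (1) form a surface, and an updating rule for the parameters selects a curve on it.

Kanzow and Jiang remark that optimal updating rules are hard to find. This is their reason for preferring two parameters to the four used by Chen and Harker [5], and their implementation sets $\varepsilon=\alpha\mu$ with a constant $\alpha$. We turn their remark into a question. *Does the surface always contain a curve which is easy to follow, and if it contains one, can that curve be found?*

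Regularized trajectories have been studied with regard to their existence and their limit points, see [9, 11] and, for cone programs, [6]. The difficulty of following a trajectory is best understood in linear programming. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed central paths which cannot be followed with fewer than exponentially many line segments. Such bounds are now known for all self-concordant barriers [3] and for Markov decision processes [12]. The least number of segments, called the straight line complexity, also leads to upper bounds for algorithms [2, 7]. In all these results the curve is fixed once the barrier is fixed. Here the method may choose its curve after seeing the problem, so a lower bound has to hold for all curves on the surface at once. The choice resembles that of a pivot rule, for which finding a shortest monotone path is NP-hard [4, 8]. We know of no earlier result of this kind for the parameters of a continuation method.

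We answer the question for $F(x)=Mx+q$ with $M^T=-M$, a class which contains the optimality systems of linear programs. All curves start at some $\varepsilon\ge1$.

1. If $x^*$ is a solution and $\alpha\|x^*\|^2\le1$, the rule $\varepsilon=\alpha\mu$ needs $2^{O(n)}$ steps in a wide neighbourhood. There are problems on which every rule needs $2^{\Omega(n)}$ steps. So the rule used in [9] is optimal in the worst case, up to the constant in the exponent (Theorems 4.1 and 4.2).
2. There are problems on which some rule needs $O(n^6)$ steps, whereas every rule with $\mu$ or $\varepsilon$ nonincreasing needs $2^{\Omega(n)}$ (Theorem 4.3).
3. If the nonzero data are signed powers of two with exponents written in binary, it is NP-hard to distinguish problems on which some rule $\varepsilon=\alpha\mu$ needs $O(n^5)$ steps from problems on which every rule needs $2^{\Omega(n)}$ (Theorem 4.4).

All our examples satisfy the assumptions on the problem in [9, Theorem 3.11]. As in [1], their entries have exponentially many digits, so there is no conflict with bounds that are polynomial in the ordinary bit length. The lower bounds allow large errors and iterates outside the orthant. They do require the iterates to stay near the surface, which the damped Newton implementation in [9] does not enforce.

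Section 2 defines the step count. Section 3 shows that the surface can be made to evaluate a prescribed circuit in $\log\mu$ and $\log\varepsilon$, and uses this to place obstacles in the parameter plane. The three results are derived in Section 4, and Section 5 contains some remarks.

## 2 Background Material

Throughout, $M$ is skew-symmetric, LCP$(M,q)$ is the complementarity problem with $F(x)=Mx+q$, and $\log$ is the logarithm to base 2. Constants in $O(\cdot)$ are absolute.

The linear independence constraint qualification holds everywhere on $\Re^n_+$. By [9, Lemma 3.9], system (1) therefore has a unique solution

$$w(\mu,\varepsilon)=(x(\mu,\varepsilon),y(\mu,\varepsilon))\in\Re^{2n}$$

for all $\mu,\varepsilon>0$. By [9, Lemma 3.10], every solution $x^*$ of LCP$(M,q)$ satisfies

$$\|x(\mu,\varepsilon)-x^*/2\|^2\le\|x^*\|^2/4+n\mu/\varepsilon.\tag{2}$$

**2.1 Definition.** A *route* is a continuous curve $\gamma=(\mu,\varepsilon):[0,1)\to(0,\infty)^2$ with $\varepsilon(0)\ge1$ and $\gamma(\theta)\to(0,0)$ for $\theta\to1$. It is an *$\alpha$-ray* if it runs monotonically along the line $\varepsilon=\alpha\mu$.

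A route may depend on the problem in any way. Our upper bounds will hold for arbitrarily large $\varepsilon(0)$, where the starting point is essentially known. Indeed, for a solvable problem, (1) and (2) give $x_i(\varepsilon/\alpha,\varepsilon)\to\alpha^{-1/2}$ for $\varepsilon\to\infty$.

We use a narrow and a wide neighbourhood:

$$\begin{aligned}
\mathcal N(\mu,\varepsilon)&:=\{w\mid \tfrac12w_i(\mu,\varepsilon)\le w_i\le2w_i(\mu,\varepsilon)\ \ \forall i\},\\
\mathcal W(\mu,\varepsilon)&:=\{w\mid 2^{-n}w_i(\mu,\varepsilon)-2^n\sqrt\mu\le w_i\le2^n(w_i(\mu,\varepsilon)+\sqrt\mu)\ \ \forall i\}.
\end{aligned}$$

The second set contains the first one. It also contains every point within distance $2^n\sqrt\mu$ of $w(\mu,\varepsilon)$, positive or not.

**2.2 Definition.** A route $\gamma$ can be *followed in $\mathcal N$ with $N$ steps* if there are a continuous nondecreasing surjection $\lambda:[0,1)\to[0,1)$ and a continuous curve $\tilde w:[0,1)\to\Re^{2n}$ such that

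(a) $\tilde w(\theta)\in\mathcal N(\gamma(\lambda(\theta)))$ for all $\theta$, and

(b) $[0,1)$ splits into $N$ intervals on each of which $\tilde w$ moves monotonically along a line.

The least such $N$, possibly infinite, is denoted by $\operatorname{cost}_{\mathcal N}(\gamma)$. The number $\operatorname{cost}_{\mathcal W}(\gamma)$ is defined in the same way.

The map $\lambda$ permits corrector steps, during which the parameters rest. Clearly $\operatorname{cost}_{\mathcal W}\le\operatorname{cost}_{\mathcal N}$.

We shall need the following proximity estimate of a standard type.

**2.3 Lemma.** *Let $\tilde x>0$ satisfy $\tilde x_i(M\tilde x+q+\varepsilon\tilde x)_i=\mu(1+\eta_i)$ for all $i$, where $\|\eta\|\le1/4$. Put $\tilde y_i:=\mu/\tilde x_i$. Then $(\tilde x,\tilde y)\in\mathcal N(\mu,\varepsilon)$.*

**Proof.** Let $x:=x(\mu,\varepsilon)$, $\rho_i:=\tilde x_i/x_i$ and $d_i:=\rho_i^{1/2}-\rho_i^{-1/2}$. Then

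$$0\le\frac1\mu(\tilde x-x)^T(M+\varepsilon I)(\tilde x-x)=\sum_i(\rho_i-1)\Big(\frac{1+\eta_i}{\rho_i}-1\Big)=-\|d\|^2+\sum_i\eta_id_i\rho_i^{-1/2}.$$

Since $\rho_i^{\pm1/2}\le1+\|d\|$, we get $\|d\|\le\|\eta\|(1+\|d\|)$. Hence $\|d\|\le1/3$ and $\rho_i^{\pm1}\le16/9$. Finally, $\tilde y_i/y_i(\mu,\varepsilon)=1/\rho_i$. □

## 3 Triangular Problems and Circuits

In this section

$$M=A-A^T,\qquad A\ge0\text{ strictly lower triangular},\qquad q\ge0.\tag{3}$$

Then $x^*=0$ solves LCP$(M,q)$. Following the tropical approach of [1], we pass to logarithms and write

$$\mu=4^\sigma,\quad\varepsilon=4^\tau,\quad x_i(\mu,\varepsilon)=2^{\sigma+u_i},\quad y_i(\mu,\varepsilon)=2^{\sigma-u_i}.$$

With $\log0:=-\infty$, define functions of $(\sigma,\tau)$ recursively by

$$\hat u_i:=-\max\Big\{\tau,\ \log q_i-\sigma,\ \max_{j<i}(\hat u_j+\log A_{ij})\Big\}.\tag{4}$$

This recursion ignores the feedback through $-A^T$. The first lemma shows that the resulting error is bounded independently of the data.

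**3.1 Lemma.** *Assume (3) and put $E:=n\log(n+1)\le n^2$. For all $\mu,\varepsilon>0$ and all $i$, the vector $x=x(\mu,\varepsilon)$ satisfies*

$$\mu\le x_i(Ax+q+\varepsilon x)_i\le n\mu,\tag{5}$$

*and $|u_i-\hat u_i|\le E$.*

**Proof.** The left inequality follows from $x_iy_i=\mu$ and $A^Tx\ge0$. Now add the equations $x_ky_k=\mu$ over $k\ge i$. The terms $A_{kj}x_kx_j$ with $j,k\ge i$ cancel, so

$$(n-i+1)\mu=\sum_{k\ge i}x_k\Big(\sum_{j<i}A_{kj}x_j+q_k+\varepsilon x_k\Big).$$

All summands are nonnegative, and the one with $k=i$ gives the right inequality.

After division by $\mu$, (5) reads

$$1\le\sum_{j<i}A_{ij}2^{u_i+u_j}+q_i2^{u_i-\sigma}+4^{u_i+\tau}\le n.$$

There are at most $n+1$ terms, so the largest lies in $[1/(n+1),n]$. This remains true if the last term is replaced by its square root. Therefore

$$\Big|u_i+\max\Big\{\tau,\ \log q_i-\sigma,\ \max_{j<i}(u_j+\log A_{ij})\Big\}\Big|\le\log(n+1).$$

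Induction gives $|u_i-\hat u_i|\le i\log(n+1)$. □

A *diagonal piece* is a segment or half-line in the $(\sigma,\tau)$-plane, traversed monotonically, on which $\sigma-\tau$ or $\sigma+\tau$ is constant. Thus either the ratio or the product of the parameters is kept fixed. The next proof splits such a piece into one long straight part and two short ends, an idea which goes back to Vavasis and Ye [10].

**3.2 Lemma.** *Assume (3). A diagonal piece on which all $\hat u_i$ are affine can be followed in $\mathcal N$ with $O(n^3)$ steps, whatever its length. The steps start on the surface and, if the piece has a final point, end on the surface.*

**Proof.** Parametrize the piece by $\sigma\in I$. Then $\tau$ has slope $\pm1$, and by (4) so does every $\hat u_i$. For $\sigma_0\in I$ define the predictor

$$\tilde u_i(\sigma):=u_i(\sigma_0)+\hat u_i(\sigma)-\hat u_i(\sigma_0),\qquad\tilde x_i:=2^{\sigma+\tilde u_i},\qquad\tilde y_i:=2^{\sigma-\tilde u_i}.$$

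Every coordinate of $(\tilde x,\tilde y)$ is either constant or proportional to $\mu$. So the predictor is a single straight step starting on the surface.

The quantity $1+\eta_i=\tilde x_i(M\tilde x+q+\varepsilon\tilde x)_i/\mu$ equals 1 at $\sigma_0$. It is a signed sum of at most $n+1$ nonzero terms of the forms

$$A_{jk}2^{\tilde u_j+\tilde u_k},\qquad q_i2^{\tilde u_i-\sigma},\qquad4^{\tilde u_i+\tau}.$$

The logarithm of each term is affine in $\sigma$, with slope $0$, $\pm2$ or $\pm4$. We estimate $\eta$ in two ways.

By (5), the terms add up to at most $2n$ at $\sigma_0$ when their signs are dropped. If $|\sigma-\sigma_0|\le\delta:=1/(32n^{3/2})$, then

$$\|\eta\|\le2n^{3/2}(2^{4\delta}-1)\le8n^{3/2}\delta=1/4.$$

Next put $D:=E+\log(n+1)+2$ and $I':=\{\sigma\mid[\sigma-D,\sigma+D]\subseteq I\}$. With $\hat u$ in place of $\tilde u$, all terms are at most 1 by (4). Since $|\tilde u_i-\hat u_i|\le E$, the actual terms are at most $4^E$ throughout $I$. A nonconstant term is therefore at most $4^{E-D}$ on $I'$. For $\sigma,\sigma_0\in I'$ we obtain

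$$\|\eta\|\le\sqrt n\,(n+1)4^{E-D}\le1/4.$$

By Lemma 2.3, one predictor covers $I'$, and $O(D/\delta)=O(n^3)$ predictors cover the rest of $I$. After each bounded predictor interval, one corrector step inside the convex set $\mathcal N(\mu,\varepsilon)$ returns to the surface. □

**3.3 Definition.** A *circuit* with $k$ gates is a list of functions $f_1,\dots,f_k$ of $(s,t)\in\Re^2$ with $f_1=s$, $f_2=t$ and

$$f_i=-\max_{j\in J_i}(f_j+c_{ij})\qquad(i\ge3),$$

where $\emptyset\ne J_i\subseteq\{1,\dots,i-1\}$. The numbers $c_{ij}$ are its *shifts*, and $f_k$ is its *output*.

Negation, addition of a constant, and the maximum or minimum of two functions each take at most three gates. We shall describe circuits by these operations. Every gate is then, up to sign, an input or an intermediate result.

The following theorem turns the zero set of the output of any circuit into an obstacle.

**3.4 Theorem.** *Let $U$ be the output of a circuit with $k$ gates and integer shifts, let $r\ge1$, and put $n:=3k+9r+1$. There are data (3) of dimension $n$ and a positive integer $T$ such that, in the coordinates $(s,t):=(\sigma,\tau)/T$, the following hold.*

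*(a) If a route $\gamma$ has a subarc in $\{t\le-1\}$ on which $U$ takes both values $1$ and $-1$, then $\operatorname{cost}_{\mathcal W}(\gamma)\ge2^r$.*

*(b) If a route $\gamma$ lies in $\{U\ge1\}$ and consists of $P$ diagonal pieces on each of which all gates are affine, then $\operatorname{cost}_{\mathcal N}(\gamma)=O(n^5P)$.*

*The nonzero entries of $A$ and $q$ are powers of two. Their exponents and $T$ can be computed in time polynomial in $r$ and the binary length of the circuit.*

**Proof.** *Folding.* We use an iterated tent map, the mechanism which also underlies the example in [1]. Put

$$\omega_0:=U,\qquad\omega_j:=|\omega_{j-1}|-2^{-j}\quad(j=1,\dots,r).$$

Append the three gates $-\omega_{j-1},-\omega_j,\omega_j$ for each $j$. The enlarged circuit has $K=k+3r$ gates and output $\omega_r$. By induction on $r$,

$$\omega_r=(-1)^l2^{-r}\quad\text{when}\quad U=-1+l\,2^{1-r}\qquad(l=0,\dots,2^r),\tag{6}$$

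and $\omega_r$ is an affine function of $U$ between consecutive values in this list. Where $U\ge1$, no folding occurs and $\omega_j=U-1+2^{-j}$.

Put $S:=n^2+2n+2$ and $T:=2^rS$. The functions $\bar f_i(\sigma,\tau):=Tf_i(\sigma/T,\tau/T)$ form a circuit with integer shifts $\bar c_{ij}:=Tc_{ij}$. Let

$$B:=\max|\bar c_{ij}|,\qquad H_i:=(K-i)B,\qquad h_i:=H_i-\tau.$$

*The data.* We use $n=3K+1$ variables. The first has the label $0$. It is followed by the labels $(i,1),(i,2),(i,3)$ for $i=1,\dots,K$, in lexicographic order. The nonzero entries are

$$\begin{gathered}
q_{(1,1)}=2^{H_1},\qquad A_{(2,1),0}=2^{H_2},\\
A_{(i,1),(j,3)}=2^{\bar c_{ij}+H_i+H_j}\quad(i\ge3,\ j\in J_i),\\
A_{(i,2),(i,1)}=A_{(i,3),(i,2)}=4^{H_i}\quad(i\ge1).
\end{gathered}$$

The last assertion of the theorem is now clear.

Write $v_{i,l}:=\hat u_{(i,l)}+H_i$. Recursion (4) gives $\hat u_0=-\tau$ and

$$v_{i,1}=\min\{h_i,p_i\},\qquad v_{i,2}=\min\{h_i,-v_{i,1}\},\qquad v_{i,3}=\min\{h_i,-v_{i,2}\},\tag{7}$$

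where $p_1=\sigma$, $p_2=\tau$ and $p_i=-\max_{j\in J_i}(v_{j,3}+\bar c_{ij})$ for $i\ge3$. With the truncation $[z]_h:=\min\{h,\max\{-h,z\}\}$, it follows that $v_{i,3}=[p_i]_{h_i}$. We claim that

$$v_{i,3}=[\bar f_i]_{h_i}\qquad\text{on all of }\Re^2.\tag{8}$$

This is clear for $i=1,2$. It is also clear where $h_i\le0$, since both sides then equal $h_i$. Let $h_i>0$ and assume (8) for all $j<i$. Since $h_j\ge h_i+|\bar c_{ij}|$, we have

$$\big[\,[\bar f_j]_{h_j}+\bar c_{ij}\big]_{h_i}=[\bar f_j+\bar c_{ij}]_{h_i}\qquad(j\in J_i).$$

The function $[\cdot]_{h_i}$ is odd and nondecreasing, so it commutes with negation and with maxima. This proves (8).

*Proof of (a).* Let the index $n$ refer to the last variable. As $H_K=0$, (8) gives $\hat u_n=[T\omega_r]_{-\tau}$. On the given subarc we have $-\tau\ge T\ge S$. By continuity, $U$ takes the $2^r+1$ values in (6) at successive times, in increasing or in decreasing order. At these times $\hat u_n$ is alternately $S$ and $-S$. By Lemma 3.1, $u_n$ is alternately at least $2n+2$ and at most $-(2n+2)$.

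If $u_n\ge2n+2$, every $(\tilde x,\tilde y)\in\mathcal W(\mu,\varepsilon)$ satisfies

$$\tilde x_n\ge(2^{n+2}-2^n)\sqrt\mu>2^{n+1}\sqrt\mu\ge\tilde y_n.$$

In the other case $\tilde y_n>\tilde x_n$. So $\tilde x_n-\tilde y_n$ changes sign at least $2^r$ times along any curve following $\gamma$ in $\mathcal W$. This function is monotone during each step, so at least $2^r$ steps are needed.

*Proof of (b).* Consider one of the $P$ pieces. Since $U\ge1$, all $K$ gates are affine on it. By (8), each $v_{i,3}$ is a continuous selection of three affine functions and has at most three breakpoints. We cut the piece into at most $n$ parts on which all $v_{i,3}$ are affine.

On such a part, $v_{i,1}$ is by (7) a minimum of affine functions with slopes $\pm1$ in $\sigma$, hence a minimum of at most two of them. So $v_{i,1}$ has at most one breakpoint, and $v_{i,2}$ has at most three. Altogether we obtain $O(n^2)$ diagonal pieces on which all $\hat u_i$ are affine. Lemma 3.2 completes the proof. □

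## 4 Updating Rules

### 4.1 The worst case

We begin with an upper bound for the rule used in [9]. Its proof adapts the max central path of [2] to the regularized system. The structure (3) is not assumed.

**4.1 Theorem.** *Let $M$ be skew-symmetric, let $n\ge8$, and let $x^*$ solve LCP$(M,q)$. If $\alpha\|x^*\|^2\le1$, then every $\alpha$-ray $\gamma$ satisfies $\operatorname{cost}_{\mathcal W}(\gamma)\le n2^{5n+2}$.*

**Proof.** We construct a polygonal curve which lies componentwise between $w(\mu,\varepsilon)$ and $10n^{3/2}w(\mu,\varepsilon)$. This suffices since $10n^{3/2}\le2^n$. After multiplying $x$, $y$ and $q$ by $\sqrt\alpha$, we may assume $\mu=\varepsilon$ and $\|x^*\|\le1$.

Let $(x,y):=w(\mu,\mu)$. By (2), $\|x\|\le R:=2\sqrt n$. Moreover $q^Tx=n\mu-\mu\|x\|^2\le n\mu$. Hence $(x,y)$ belongs to the polytope $Q(\mu)$ of all pairs $(x',y')$ with $y'=Mx'+q+v$, where

$$0\le x_i'\le R,\qquad y_i'\ge0,\qquad|v_i|\le R\mu\quad(i=1,\dots,n),\qquad q^Tx'\le n\mu.\tag{9}$$

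For any such pair, skew-symmetry gives

$$\mu\sum_i\Big(\frac{x_i'}{x_i}+\frac{y_i'}{y_i}\Big)=y^Tx'+x^Ty'=q^Tx+q^Tx'+x^Tv+\mu x^Tx'\le10n^{3/2}\mu.$$

Let $\tilde w_i(\mu)$ be the maximum of the $i$th coordinate over $Q(\mu)$. Then $\tilde w(\mu)$ satisfies the required bounds.

The $5n+1$ inequalities (9) define a polyhedron in the variables $(x',v,\mu)$ with at most $2^{5n+1}$ nonempty faces. The graph of $\tilde w_i$ is the upper boundary of a planar projection of this polyhedron. So each of the $2n$ functions $\tilde w_i$ is continuous with at most $2^{5n+1}$ affine pieces, and the assertion follows. □

No choice of route removes the exponential growth.

**4.2 Theorem.** *For every $r\ge1$ there is a problem (3) of dimension $n=9r+10$ on which every route $\gamma$ satisfies $\operatorname{cost}_{\mathcal W}(\gamma)\ge2^r$.*

**Proof.** Apply Theorem 3.4 to the circuit with three gates and output $U=-(t+2)$. Every route starts with $t\ge0$ and has $t\to-\infty$. So there is a last time at which $t=-1$. We call the part of the route from this time on its *tail*. The tail lies in $\{t\le-1\}$, starts with $U=-1$ and reaches $U=1$. Now use Theorem 3.4 (a). □

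### 4.2 Decreasing parameters

Algorithm 3.3 of [9] lets both parameters decrease. The next result shows that this restriction can be exponentially expensive. An *ascent* of a route is an interval $[\theta_1,\theta_2]$ with $\mu(\theta_1)<\mu(\theta_2)$ and $\varepsilon(\theta_1)<\varepsilon(\theta_2)$.

**4.3 Theorem.** *For every $r\ge1$ there is a problem (3) of dimension $n=O(r)$ with the following properties.*

*(a) From every starting point $\mu=\varepsilon\ge1$ there is a route $\gamma$ with $\operatorname{cost}_{\mathcal N}(\gamma)=O(n^6)$.*

*(b) Every route $\gamma$ with $\operatorname{cost}_{\mathcal W}(\gamma)<2^r$ has $r$ disjoint ascents. In particular, $\operatorname{cost}_{\mathcal W}(\gamma)\ge2^r$ if $\mu$ or $\varepsilon$ is nonincreasing along $\gamma$.*

**Proof.** Let $\Pi$ be the polygonal line in the $(s,t)$-plane through the points

$$(0,0),\ (0,-30),\ (10,-30),\ (10,-10),\ (20,-10),\ (20,-40).$$

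Using the distance in the maximum norm, define

$$V(s,t):=3+\max\{t,\ -t-40,\ -\operatorname{dist}((s,t),\Pi)\},\qquad U(s,t):=\min_{0\le j<r}V(s-20j,\,t+40j).$$

The distance to a horizontal or vertical edge $[s_0,s_1]\times[t_0,t_1]$ is $\max\{s_0-s,s-s_1,t_0-t,t-t_1\}$. Hence $U$ is the output of a circuit with $O(r)$ gates, to which we apply Theorem 3.4.

(a) Go down the line $s=t$ to the origin. Then follow the translates $\Pi+(20j,-40j)$ for $j=0,\dots,r-1$, replacing each unit edge by two diagonal pieces through the centre of an adjacent unit square. From $(20r,-40r)$ continue in the direction $(-1,-1)$.

Along the $j$th translate the $j$th term in the definition of $U$ is at least $5/2$. All other terms are at least 3, because their second argument lies outside $(-40,0)$. On the first and the last part of the route all terms are at least 3. So $U\ge1$ on the whole route.

Each gate is a continuous selection of functions $\pm s+c$ and $\pm t+c$ with integers $|c|=O(r)$. On each piece of the route, $s-t$ or $s+t$ is an integer of size $O(r)$. Breakpoints of gates can therefore occur only where $2s$ is an integer of size $O(r)$. The short pieces have no such point in their interior, and the first and last parts contain $O(r)$ of them. Theorem 3.4 (b) applies with $P=O(r)$.

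(b) The set $\{V>-1\}$ is the union of the open sets

$$\begin{gathered}
O_0=\{t>-4\},\quad O_1=(-4,4)\times(-34,4),\quad O_2=(-4,14)\times(-34,-26),\\
O_3=(6,14)\times(-34,-6),\quad O_4=(6,24)\times(-14,-6),\\
O_5=(16,24)\times(-44,-6),\quad O_6=\{t<-36\},
\end{gathered}$$

of which only consecutive ones intersect. By connectedness, a curve from $O_0$ to $O_6$ in this union meets $O_4$, and before that it meets $O_1\cap O_2$. We have $s<4$, $t<-26$ on $O_1\cap O_2$ and $s>6$, $t>-14$ on $O_4$. So the curve has an ascent.

Now let $\operatorname{cost}_{\mathcal W}(\gamma)<2^r$. At the start of the tail of $\gamma$ we have $t=-1$ and hence $U\ge2$. By Theorem 3.4 (a), $U>-1$ on the whole tail. For $j=0,\dots,r-1$, consider the tail between its first visits to the lines $t=-1-40j$ and $t=-41-40j$. After translation by $(-20j,40j)$, this is a curve from $O_0$ to $O_6$ in $\{V>-1\}$. This gives $r$ disjoint ascents. □

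### 4.3 The choice of the constant

Finally, we show that a good rule is hard to find even if there is one of the form $\varepsilon=\alpha\mu$. In this subsection, a nonzero entry $\pm2^e$ is encoded by its sign and the binary digits of $e$.

**4.4 Theorem.** *From a Boolean formula in conjunctive normal form one can compute, in polynomial time and in the above encoding, a problem (3) with the following properties.*

*(a) If the formula is satisfiable, there is a power of two $\alpha$ such that every $\alpha$-ray $\gamma$ satisfies $\operatorname{cost}_{\mathcal N}(\gamma)=O(n^5)$.*

*(b) If it is not satisfiable, every route $\gamma$ satisfies $\operatorname{cost}_{\mathcal W}(\gamma)\ge2^{(n-1)/12}$.*

*Hence it is NP-hard to distinguish between these two cases.*

**Proof.** Put $a:=(s-t)/2$ and $b:=(s+t)/2$. The coordinate $a$, which measures the ratio of the parameters, will encode a truth assignment. The obstacle will lie along a line on which $b$ is constant, with openings at the satisfying assignments.

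Let the formula have $\nu$ variables, and define

$$\beta_1(a):=a,\qquad\beta_{j+1}(a):=|\beta_j(a)|-2^{\nu-j+1}\quad(1\le j<\nu).$$

Give the $j$th variable the value $\beta_j(a)$ and its negation the value $-\beta_j(a)$. Let $\psi(a)$ be the minimum, over all clauses, of the largest value of a literal in the clause. Put

$$\phi(a):=\min\{\psi(a),\,2^{\nu+1}-|a|\}-1,\qquad L:=2^{\nu+1}+1,\qquad U:=|b+L|+\phi(a).$$

The function $\phi$ is 1-Lipschitz and has two further properties.

(i) If $\phi(a)>-1$, the formula is satisfied by declaring the $j$th variable true exactly when $\beta_j(a)>0$. Indeed, $\psi(a)>0$, so every clause has a literal of positive value.

(ii) If the formula is satisfiable, then $\phi(a^*)\ge1$ for some integer $a^*$. To see this, prescribe the signs of the $\beta_j$ by a satisfying assignment, put $|\beta_\nu|:=2$, and solve backwards by $|\beta_j|:=2^{\nu-j+1}+\beta_{j+1}$. Induction gives $2\le|\beta_j|\le2^{\nu-j+2}-2$. Then $a^*:=\beta_1$ satisfies $\psi(a^*)\ge2$ and $2^{\nu+1}-|a^*|\ge2$.

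A circuit cannot form the difference of its inputs. We therefore represent a function $\chi(a)$ by the pair $(b+\chi,\,b-\chi)$. The function $a$ itself is represented by $(s,t)$. Negation exchanges the two members, and addition of a constant shifts them in opposite directions. The maximum of $\chi$ and $\chi'$ is represented by

$$\big(\max\{b+\chi,\,b+\chi'\},\ \min\{b-\chi,\,b-\chi'\}\big),$$

and minima and absolute values reduce to these operations. So a circuit of polynomial length with integer shifts computes $b\pm\phi$, and all its gates are affine on every line $a=\text{const}$. A fixed number of further gates yields

$$U=\max\{(b+\phi)+L,\ -(b-\phi)-L\}.$$

On such a line, these gates have at most the one breakpoint $b=-L$. Let $k$ be the total number of gates, and apply Theorem 3.4 with $r:=k$. Then $n=12r+1$.

(a) On the line $a=a^*$ we have $U\ge1$ by (ii). This line is $\varepsilon=\alpha\mu$ with $\alpha=4^{-2Ta^*}$. Theorem 3.4 (b) applies with $P\le2$.

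(b) Suppose that $\operatorname{cost}_{\mathcal W}(\gamma)<2^r$. For $s,t<0$ we have

$$U\ge|b|-|a|-L+\phi(0)=\min\{|s|,|t|\}-L+\phi(0),$$

so $U\to\infty$ along $\gamma$. By Theorem 3.4 (a), $U>-1$ on the whole tail of $\gamma$.

At the start of the tail, $t=-1$ and thus $b=a-1$. If $b<-L$ held there, we would get

$$U=1-a-L+\phi(a)\le-a-|a|-L+2^{\nu+1}\le-1,$$

a contradiction. Hence the tail starts with $b\ge-L$. Since $b\to-\infty$, it meets the line $b=-L$. At that point $\phi(a)=U>-1$, and the formula is satisfiable by (i).

Repeating a clause makes $n$ as large as we wish, so the two cases can be assumed to exclude each other. □

**4.5 Corollary.** *Consider problems (3) in the above encoding, and either of the two costs. Unless P = NP, no polynomial-time algorithm*

*(a) approximates the least cost of a route within a factor $2^{n/13}$, or*

*(b) returns a power of two $\alpha$ whose $\alpha$-ray from $\varepsilon=1$ costs at most $2^{n/13}$ times as much as the best such ray.*

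**Proof.** For large $n$, the quotient of the two bounds in Theorem 4.4 exceeds $2^{n/13}$. An estimate lying between the least cost and $2^{n/13}$ times the least cost would therefore decide satisfiability. This proves (a).

Apply an algorithm as in (b) to the problem built from a sufficiently long satisfiable formula. It returns a ray of cost less than $2^r$. By the proof of Theorem 4.4 (b), the rational number $a=-(\log\alpha)/(4T)$ satisfies $\phi(a)>-1$. For an unsatisfiable formula no $a$ has this property. Evaluating $\phi(a)$ thus decides satisfiability. □

## 5 Final Remarks

We have shown that, for skew-symmetric problems and the step count of Definition 2.2, the rule $\varepsilon=\alpha\mu$ with small $\alpha$ is optimal in the worst case up to the constant in the exponent. On an individual problem it can be exponentially worse than another rule, and even its constant is hard to choose.

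The lower bounds count sign changes of $x_n-y_n$, that is, changes in the guess whether the last constraint is active. They therefore persist for predictors of higher order. If each step is a polynomial arc of degree at most $d$, the bound $2^r$ becomes $2^r/d$.

Theorem 4.2 also holds for strongly monotone problems. Replacing $M$ by $M+\delta I$ only replaces $\varepsilon$ by $\varepsilon+\delta$ in (1), and for $0<\delta<4^{-3T}$ every route still crosses the obstacle.

Two questions remain open. The first is whether similar lower bounds hold for neighbourhoods defined by the residual of the smoothed equations in [9] instead of the distance to their solution. The second is the true constant in the exponent, which lies between $1/9$ and $5$ by Theorems 4.1 and 4.2.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: *Log-barrier interior point methods are not strongly polynomial.* SIAM Journal on Applied Algebra and Geometry 2, 2018, pp. 140–178.

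[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: *Interior point methods are not worse than simplex.* Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science, 2022.

[3] X. Allamigeon, S. Gaubert and N. Vandame: *No self-concordant barrier interior point method is strongly polynomial.* Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.

[4] A. E. Black and R. Steiner: *Finding short paths on simple polytopes.* Preprint, arXiv:2603.05482, 2026.

[5] B. Chen and P. T. Harker: *A continuation method for monotone variational inequalities.* Mathematical Programming 69, 1995, pp. 237–253.

[6] M. Cummins, M. Santamaria and B. O'Donoghue: *Strongly monotone central path equations for quadratic cone programs.* Preprint, arXiv:2611.18403, 2026.

[7] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh: *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time.* Preprint, arXiv:2610.26073, 2026.

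[8] J. A. De Loera, S. Kafer and L. Sanità: *Pivot rules for circuit-augmentation algorithms in linear optimization.* SIAM Journal on Optimization 32, 2022, pp. 2156–2179.

[9] C. Kanzow and H. Jiang: *A continuation method for the solution of monotone variational inequality problems.* Preprint, Institute of Applied Mathematics, University of Hamburg, June 1995.

[10] S. A. Vavasis and Y. Ye: *A primal-dual interior point method whose running time depends only on the constraint matrix.* Mathematical Programming 74, 1996, pp. 79–120.

[11] Y.-B. Zhao and D. Li: *On a new homotopy continuation trajectory for nonlinear complementarity problems.* Mathematics of Operations Research 26, 2001, pp. 119–146.

[12] *Markov decision processes have exponential straight line complexity.* Preprint, arXiv:2612.34243, 2026.
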